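\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bs}{\mathbf{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Incremental Stability and Equilibrium\\ Tracking Bounds for Stochastic Contracting Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the mean-square stability and equilibrium tracking theorems of Kawano, Betteti, Davydov and Bullo. These concern stochastic differential equations with bounded dispersion whose drift is contracting in a weighted $\ell_2$-norm and Lipschitz in the input. All six theorems are obtained by substitution into one elementary inequality, and Ornstein--Uhlenbeck and Jacobi inputs are treated together. Our constants equal or improve the original ones, except for two coefficients in the finite-time bounds, which we show to be false as stated and correct. For these two input models, the same inequality also shows that the asymptotic bounds for tracking a random equilibrium hold without their Hessian term and without differentiability assumptions on the drift.
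\end{abstract}

\section{Introduction}
A contracting system with a constant input converges to a unique equilibrium. When the input moves, so does the equilibrium, and equilibrium tracking asks how far the state lags behind. In time-varying optimization, this lag is the distance between the output of a solver and the current optimizer. Kawano, Betteti, Davydov and Bullo~\cite{KBDB} bounded its mean square when both the dynamics and the input are noisy.

In this work, we reprove their bounds. The proof in~\cite{KBDB} first compares two solutions of one system. For each tracking problem it then builds an auxiliary system of which the target is a solution. We avoid these constructions by allowing the target to be any It\^o process. It then suffices to bound the \emph{residual} of the target, that is, the amount by which its drift fails to match the vector field.

\textit{Literature review:}
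Contraction theory is developed in~\cite{LS,Bullo}. Pham, Tabareau and Slotine~\cite{PTS} proved the mean-square bound for contracting stochastic differential equations (SDEs) without inputs. Davydov et al.~\cite{DCGRB} proved the deterministic tracking theorem, using the Lipschitz bound~\eqref{eq:K} recalled below. Discrete-time stochastic tracking is studied in~\cite{CDH,Kho}. Recent continuous-time work treats contraction under common noise~\cite{KLS} and in Wasserstein distance~\cite{Wu}. We know of no other proof of the tracking theorems of~\cite{KBDB}.

Our tools are classical. Comparing a solution with an arbitrary It\^o process through an exponential integrating factor is a standard device in the perturbation theory of SDEs; see Hutzenthaler and Jentzen~\cite{HJ}. Lemma~\ref{lem:main} is an elementary instance, which we prove in full. From~\cite{KBDB} we keep the squared norm, the use of Young's inequality, the second-moment bounds for the inputs, and the It\^o expansion of the random equilibrium. Freezing the input, as in Section~\ref{sec:frozen}, is in the spirit of the theory of slowly varying systems~\cite[Section~9.6]{Khalil}.

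\textit{Contributions:}
We prove the incremental stability theorem \cite[Theorem~7]{KBDB} and the five tracking theorems \cite[Theorems~8--12]{KBDB}, which form the main result of that paper. We obtain both the finite-time and the asymptotic bounds. The following parts of the original argument are no longer needed:
\begin{enumerate}
\item the a priori moment bounds, and the passage from Dynkin's formula through Jensen's inequality and Dini derivatives to a comparison principle;
\item the auxiliary SDEs and their well-posedness, and with them the assumption that the equilibrium map has a Lipschitz Hessian;
\item the contraction lemma for the input--state cascade, its block metric, and the normalization $\|P\|_2=1$;
\item separate proofs for the two input models.
\end{enumerate}
Two finite-time bounds in~\cite{KBDB} are false as stated. We prove each with one coefficient doubled, and give counterexamples to the original versions. All the asymptotic bounds hold as stated. As a by-product, we remove the Hessian term and the smoothness assumptions from the asymptotic bounds for a random target.

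\textit{Paper organization:}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:NISS} proves the basic inequality and incremental stability, and Section~\ref{sec:track} proves the tracking theorems. Section~\ref{sec:frozen} removes the Hessian term and Section~\ref{sec:concl} concludes. The counterexamples are in the Appendix. We do not discuss the Wasserstein estimates of~\cite{KBDB}, which are independent of its tracking results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Fix a symmetric positive definite $P\in\real^{n\times n}$. We write $\langle x,y\rangle=x^\top Py$ and $|x|^2=\langle x,x\rangle$ for states, and $|S|_{\mathsf F}^2=\operatorname{trace}(S^\top PS)$ for matrices. Inputs are measured in a norm $\|\cdot\|$ on $\real^m$. As in~\cite{KBDB}, this norm is arbitrary for deterministic inputs and Euclidean for stochastic ones.

For $\lambda>0$, $A\ge0$ and locally integrable $f\ge0$, let
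\[
\Phi_\lambda[A;f](t):=A\e^{-\lambda t}+\int_0^t\e^{-\lambda(t-\tau)}f(\tau)\,d\tau .
\]
This is the solution of $\dot\phi=-\lambda\phi+f$ with $\phi(0)=A$. It is linear and monotone in $(A,f)$, and for $c>0$,
\begin{gather}
\limsup_{t\to\infty}\Phi_\lambda[A;f](t)\le\frac1\lambda\limsup_{t\to\infty}f(t),\label{eq:limsup}\\
\Phi_\lambda\bigl[0;\,c\,\Phi_{\lambda+c}[A;f]\bigr]=\Phi_\lambda[A;f]-\Phi_{\lambda+c}[A;f]\le\Phi_\lambda[A;f].\label{eq:resolvent}
\end{gather}
For~\eqref{eq:limsup}, split the integral at a large fixed time. The two sides of the equality in~\eqref{eq:resolvent} vanish at $0$ and solve the same linear equation.

\subsection{Stochastic Contracting Dynamics}
We consider the It\^o equation
\begin{equation}\label{eq:SDE}
dx_t=F(x_t,u_t)\,dt+\Sigma(x_t,u_t)\,d\bs^x_t,\qquad u_t\in\cU\subset\real^m .
\end{equation}
Throughout, we assume that there are $c,\ell>0$ and $\sigma_x\ge0$ such that, for all $x,y\in\real^n$ and $u,v\in\cU$:
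\begin{itemize}
\item[A1.] $F(\cdot,u)$ is Lipschitz and $\langle x-y,F(x,u)-F(y,u)\rangle\le-c|x-y|^2$;
\item[A2.] $|F(x,u)-F(x,v)|\le\ell\|u-v\|$;
\item[A3.] $|\Sigma(x,u)|_{\mathsf F}^2\le\sigma_x^2$.
\end{itemize}
Brownian motions with different superscripts are independent blocks of one $(\mathcal F_t)$-Brownian motion. Initial conditions are $\mathcal F_0$-measurable and square integrable. Our bounds hold for every solution, weak or strong. The further Lipschitz and growth conditions of~\cite{KBDB} guarantee that solutions exist, and we do not use them.

By A1, the map $x\mapsto x+\eta F(x,u)$ is a Banach contraction for small $\eta>0$, so $F(\cdot,u)$ has a unique zero $x^\star(u)$. For $z=x^\star(u)-x^\star(v)$, A1 and A2 give $c|z|^2\le\langle z,F(x^\star(v),u)\rangle\le\ell|z|\,\|u-v\|$. Hence
\begin{equation}\label{eq:K}
|x^\star(u)-x^\star(v)|\le K\|u-v\|,\qquad K:=\ell/c .
\end{equation}

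\subsection{Ornstein--Uhlenbeck and Jacobi Diffusion Inputs}
Let $\theta:[0,\infty)\to\cU$ be deterministic and continuously differentiable, and put $\xi_t:=u_t-\theta(t)$. The Ornstein--Uhlenbeck (OU) and Jacobi diffusion (JD) inputs of~\cite{KBDB} both have the form
\begin{equation}\label{eq:input}
d\xi_t=-\bigl(c\,\xi_t+\kappa\,\dot\theta(t)\bigr)dt+\Gamma(u_t)\,d\bs^u_t,\qquad \operatorname{trace}(\Gamma^\top\Gamma)\le\nu^2,
\end{equation}
with the following data, where $a\in\real^m$ has positive entries.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\kappa$ & $\Gamma(u)$ & $\nu^2$ & $\cU$\\
\midrule
OU & $0$ & $\sigma_\xi I_m/\sqrt m$ & $\sigma_\xi^2$ & $\real^m$\\
JD & $1$ & $\sigma_u\operatorname{diag}\bigl(\sqrt{u_i(a_i-u_i)}\bigr)$ & $\sigma_u^2\|a\|^2/4$ & $\prod_i[0,a_i]$\\
\bottomrule
\end{tabular}
\end{center}
The set $\cU$ is called compact in~\cite{KBDB}. An OU input leaves every compact set, so in that case A1--A3 must be read on $\real^m$, there as here. In the JD case, the Feller condition of~\cite{KBDB} keeps $\theta$ and $u$ in the box, and we need nothing else from it.

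\section{Incremental Noise- and Input-to-State Stability}\label{sec:NISS}
All of our theorems rest on the following inequality. It divides the available decay rate $2c$ into a part $\lambda$ that is retained and parts $\varepsilon_i$ that absorb the disturbances.

\begin{lemma}[Mean-square inequality]\label{lem:main}
Let $dz_t=f_t\,dt+G_t\,d\bs_t$ be an It\^o process with $\E|z_0|^2<\infty$. Suppose that, almost surely and for almost every $t$,
\[
\langle z_t,f_t\rangle\le-c|z_t|^2+|z_t|\sum_{i=1}^k b_i(t),\qquad |G_t|_{\mathsf F}^2\le s^2,
\]
where $k\ge0$, the $b_i$ are measurable processes and $s$ is a constant. If $\lambda,\varepsilon_1,\dots,\varepsilon_k>0$ have sum $2c$, then for all $t\ge0$,
\[
\E|z_t|^2\le\Phi_\lambda\Bigl[\E|z_0|^2;\ s^2+\sum_i\E b_i^2/\varepsilon_i\Bigr](t).
\]
\end{lemma}
\begin{proof}
Since $2|z|b_i\le\varepsilon_i|z|^2+b_i^2/\varepsilon_i$, we have $\lambda|z|^2+2\langle z,f\rangle\le\sum_ib_i^2/\varepsilon_i$. It\^o's formula therefore gives
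\[
\e^{\lambda t}|z_t|^2\le|z_0|^2+\int_0^t\e^{\lambda\tau}\Bigl(s^2+\sum_ib_i(\tau)^2/\varepsilon_i\Bigr)d\tau+N_t,
\]
where $N$ is a local martingale with $N_0=0$. Let $T_j\uparrow\infty$ localize $N$. Take expectations at time $t\wedge T_j$, enlarge the range of integration to $[0,t]$, and apply Fatou's lemma on the left.
\end{proof}

To use the lemma, let $x$ solve~\eqref{eq:SDE} and let $dy_t=p_t\,dt+Q_t\,d\bs^y_t$ be any It\^o process with $\E|y_0|^2<\infty$ and $|Q_t|_{\mathsf F}\le q$. Then $z=x-y$ has dispersion $[\Sigma,\,-Q]$ and drift
\[
\bigl(F(x_t,u_t)-F(y_t,u_t)\bigr)+\bigl(F(y_t,u_t)-p_t\bigr).
\]
We call the second bracket the \emph{residual} of $y$. By A1 and A3, the lemma applies to $x-y$ with
\begin{equation}\label{eq:residual}
s^2=\sigma_x^2+q^2\qquad\text{and any $b_i$ such that}\qquad|F(y_t,u_t)-p_t|\le\sum_ib_i(t).
\end{equation}

\begin{theorem}[Incremental noise- and input-to-state stability]\label{thm:NISS}
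Assume A1--A3 with $\cU$ compact. Let $u^x,u^y$ be deterministic measurable inputs, put $\delta:=\|u^x-u^y\|$, and let $x$ solve~\eqref{eq:SDE} with input $u^x$. Let $y$ solve either $\dot y=F(y,u^y)$, in which case $j:=1$, or~\eqref{eq:SDE} with input $u^y$ and noise $\bs^y$, in which case $j:=2$. Then, for all $\alpha\in(0,1)$ and $t\ge0$,
\begin{align}
\E|x_t-y_t|^2&\le\Phi_{2c\alpha}\Bigl[\E|x_0-y_0|^2;\ j\sigma_x^2+\frac{\ell^2\delta^2}{2c(1-\alpha)}\Bigr](t),\label{eq:NISS}\\
\limsup_{t\to\infty}\E|x_t-y_t|^2&\le\frac{j\sigma_x^2}{2c\alpha}+\frac{\ell^2}{4c^2\alpha(1-\alpha)}\limsup_{t\to\infty}\delta(t)^2 .\label{eq:NISSlim}
\end{align}
Whenever the solutions exist, \eqref{eq:NISSlim} also holds for inputs that are not measurable.
\end{theorem}
\begin{proof}
The residual $F(y,u^x)-F(y,u^y)$ has norm at most $\ell\delta$, and $s^2=j\sigma_x^2$. Lemma~\ref{lem:main} with $\lambda=2c\alpha$ and $\varepsilon_1=2c(1-\alpha)$ gives~\eqref{eq:NISS}. The same argument applies with $\delta(t)$ replaced by $\sup_{\tau\ge t}\delta(\tau)$, which is bounded and monotone, hence measurable. Then~\eqref{eq:limsup} gives~\eqref{eq:NISSlim}.
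\end{proof}

\section{Stochastic Equilibrium Tracking}\label{sec:track}
In this section, we take $y$ to be the equilibrium curve itself. Write
\[
D(t):=\E|x_t-x^\star(\theta(t))|^2,\qquad R(t):=\E|x_t-x^\star(u_t)|^2,\qquad M(t):=\E\|\xi_t\|^2,
\]
and $w:=\limsup_{t\to\infty}\|\dot\theta(t)\|$. The asymptotic tracking bounds are trivial if $w=\infty$, so we assume $w<\infty$ wherever $w$ appears.

Lemma~\ref{lem:main}, in the Euclidean norm, applies directly to~\eqref{eq:input} and gives
\begin{equation}\label{eq:M}
M\le\Phi_\mu\Bigl[M(0);\ \nu^2+\frac{\kappa\|\dot\theta\|^2}{2c-\mu}\Bigr],\qquad0<\mu<2c .
\end{equation}
For the OU input it also applies with $k=0$ and rate $2c$. Thus $M\le\bar M$, where
\begin{equation}\label{eq:Mbar}
\bar M:=\begin{cases}\Phi_{2c}[M(0);\ \nu^2]&\text{(OU)},\\[2pt] \Phi_c[M(0);\ \nu^2+\|\dot\theta\|^2/c]&\text{(JD)},\end{cases}
\qquad\text{and}\qquad
\limsup_{t\to\infty}\bar M(t)\le\frac{c\nu^2+\kappa w^2}{(2-\kappa)c^2}.
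\end{equation}

\subsection{Tracking a Deterministic Curve}

\begin{theorem}[Equilibrium tracking: deterministic curve]\label{thm:det}
Assume A1--A3, let $x$ solve~\eqref{eq:SDE}, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item For the deterministic input $u_t=\theta(t)$,
\begin{align}
D&\le\Phi_{2c\alpha}\Bigl[D(0);\ \sigma_x^2+\frac{K^2\|\dot\theta\|^2}{2c(1-\alpha)}\Bigr],\label{eq:D1}\\
\limsup_{t\to\infty}D(t)&\le\frac{\sigma_x^2}{2c\alpha}+\frac{K^2w^2}{4c^2\alpha(1-\alpha)} .\label{eq:D1lim}
\end{align}
\item For the OU input $(\kappa=0)$ and the JD input $(\kappa=1)$,
\begin{align}
D&\le\Phi_{c\alpha}\Bigl[D(0)+K^2M(0);\ \sigma_x^2+K^2\nu^2+\frac{(1+\kappa)K^2\|\dot\theta\|^2}{c(1-\alpha)}\Bigr],\label{eq:D2}\\
\limsup_{t\to\infty}D(t)&\le\frac{\sigma_x^2}{c}+\frac{K^2\nu^2}{c\alpha}+\frac{K^2w^2}{c^2\alpha(1-\alpha)} .\label{eq:D2lim}
\end{align}
\end{enumerate}
\end{theorem}
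\begin{proof}
Take $y=x^\star(\theta)$. By~\eqref{eq:K}, $y$ is locally Lipschitz and $|\dot y|\le K\|\dot\theta\|$ almost everywhere. Since $F(y,\theta)=0$, condition~\eqref{eq:residual} holds with
\[
s^2=\sigma_x^2,\qquad b_1=K\|\dot\theta\|,\qquad b_2=\ell\|\xi\| .
\]
For item 1, omit $b_2=0$, take $(\lambda,\varepsilon_1)=(2c\alpha,\,2c(1-\alpha))$, and use~\eqref{eq:limsup}.

For item 2, the choice $(\lambda,\varepsilon_1,\varepsilon_2)=(c\alpha,\,c(1-\alpha),\,c)$ gives
\[
D\le\Phi_{c\alpha}\Bigl[D(0);\ \sigma_x^2+\frac{K^2\|\dot\theta\|^2}{c(1-\alpha)}\Bigr]+K^2\,\Phi_{c\alpha}[0;\,cM].
\]
By~\eqref{eq:M} with $\mu=c\alpha+c$, followed by~\eqref{eq:resolvent},
\[
\Phi_{c\alpha}[0;\,cM]\le\Phi_{c\alpha}\Bigl[M(0);\ \nu^2+\frac{\kappa\|\dot\theta\|^2}{c(1-\alpha)}\Bigr].
\]
This proves~\eqref{eq:D2}. Now exchange the values of $\lambda$ and $\varepsilon_2$. By~\eqref{eq:limsup} and~\eqref{eq:Mbar},
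\[
\limsup_{t\to\infty}D(t)\le\frac{\sigma_x^2}{c}+\frac{K^2w^2}{c^2(1-\alpha)}+\frac{K^2}{\alpha}\,\frac{c\nu^2+w^2}{c^2},
\]
which is~\eqref{eq:D2lim}.
\end{proof}

\subsection{Tracking a Stochastic Curve}
Suppose that $F$ is of class $C^2$ on $\real^n\times\cU$, that is, the restriction of a $C^2$ map on a neighborhood of this set. By A1, $\partial F/\partial x$ is invertible, so $x^\star$ is of class $C^2$ by the implicit function theorem. Its It\^o correction is
\[
h(u):=\frac12\sum_{i,j}\bigl(\Gamma(u)\Gamma(u)^\top\bigr)_{ij}\frac{\partial^2x^\star}{\partial u_i\partial u_j}(u),\qquad H:=\sup_{u\in\cU}|h(u)| .
\]
In the notation of~\cite{KBDB}, $H=\sigma_\xi^2h_{\mathsf{OU}}/2$ or $H=\sigma_u^2h_{\mathsf{JD}}/2$. The constant $H$ is finite in the OU case if $x^\star$ has bounded second derivatives, and it is always finite in the JD case.

\begin{theorem}[Equilibrium tracking: stochastic curve]\label{thm:sto}
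Assume A1--A3, and let $x$ solve~\eqref{eq:SDE} with the OU or JD input. Suppose that $F$ is of class $C^2$ and $H<\infty$. Then, for all $\alpha\in(0,1)$,
\begin{align}
R&\le\Phi_{2c\alpha}\Bigl[R(0);\ \sigma_x^2+K^2\nu^2+\frac{2(1-\kappa)K^2\|\dot\theta\|^2+(2-\kappa)\ell^2\bar M+H^2}{c(1-\alpha)}\Bigr],\label{eq:R}\\
\limsup_{t\to\infty}R(t)&\le\frac{\sigma_x^2}{2c\alpha}+\frac{(2-\kappa)K^2w^2+(2-\alpha)cK^2\nu^2+H^2}{2c^2\alpha(1-\alpha)} .\label{eq:Rlim}
\end{align}
\end{theorem}
\begin{proof}
Take $y_t=x^\star(u_t)$, and let $J_t$ be the Jacobian of $x^\star$ at $u_t$. By It\^o's formula,
\[
dy_t=\Bigl(h(u_t)+J_t\bigl((1-\kappa)\dot\theta-c\,\xi_t\bigr)\Bigr)dt+J_t\Gamma(u_t)\,d\bs^u_t .
\]
We have $F(y_t,u_t)=0$, and~\eqref{eq:K} gives $|J_tv|\le K\|v\|$ for all $v$. So~\eqref{eq:residual} holds with
\[
s^2=\sigma_x^2+K^2\nu^2,\qquad b_1=H,\qquad b_2=\ell\|\xi\|,\qquad b_3=(1-\kappa)K\|\dot\theta\| .
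\]
Put $\lambda=2c\alpha$ and $\beta=c(1-\alpha)$. For OU, take $(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(\beta,\beta/2,\beta/2)$. For JD, omit $b_3=0$ and take $\varepsilon_1=\varepsilon_2=\beta$. Lemma~\ref{lem:main} and $M\le\bar M$ give~\eqref{eq:R}. Then~\eqref{eq:limsup} and~\eqref{eq:Mbar} give~\eqref{eq:Rlim}.
\end{proof}

\begin{remark}[Comparisons]\label{rem:compare}
To recover the formulas of~\cite{KBDB}, substitute the values of $K$, $\nu$ and $H$, and expand using
\[
\Phi_\lambda[0;1](t)=\frac{1-\e^{-\lambda t}}{\lambda},\qquad
\Phi_{2c\alpha}[0;\e^{-2c\,\cdot}](t)=\frac{\e^{-2c\alpha t}-\e^{-2ct}}{2c(1-\alpha)} .
\]
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item Theorem~\ref{thm:NISS} is their Theorem~7. Item 1 of Theorem~\ref{thm:det} is their Theorem~8, where $\dot\theta(t)$ under the integral is a misprint for $\dot\theta(\tau)$.
\item Item 2 of Theorem~\ref{thm:det} gives their Theorems~9 (OU) and~11 (JD). The asymptotic bound has $\sigma_x^2/c$ in place of their larger $\sigma_x^2/(c\alpha)$. For OU the finite-time bounds are identical. For JD they state~\eqref{eq:D2} with $1$ in place of $1+\kappa=2$, which Appendix~\ref{app:JD} disproves.
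\item Theorem~\ref{thm:sto} for OU agrees with their Theorem~10 in every term but one. The contribution of $M(0)$ to~\eqref{eq:R} is
\[
\frac{K^2M(0)}{(1-\alpha)^2}\bigl(\e^{-2c\alpha t}-\e^{-2ct}\bigr).
\]
The last display of their proof yields the same value. Their statement has half of it, which Appendix~\ref{app:OU} disproves.
\item Theorem~\ref{thm:sto} for JD improves their Theorem~12. They have $3K^2\nu^2$ in place of $K^2\nu^2$ in~\eqref{eq:R}. In~\eqref{eq:Rlim} they have $4-3\alpha$ in place of $2-\alpha$, and they require $\alpha\ge1/2$.
\end{enumerate}
\end{remark}

\section{Asymptotic Tracking without the Hessian Term}\label{sec:frozen}
The proof of the theorems of~\cite{KBDB} is now complete. In this section, we strengthen~\eqref{eq:Rlim} by making one more choice of $y$. To estimate the error at time $T$, we compare the whole trajectory with the constant $x^\star(u_T)$, so that $x^\star$ is never differentiated. This is useful in constrained optimization, where $x^\star$ is often only Lipschitz.

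\begin{theorem}[Equilibrium tracking: nonsmooth stochastic curve]\label{thm:frozen}
Assume only A1--A3, and let $x$ solve~\eqref{eq:SDE} with the OU or JD input. Then, for all $\alpha\in(0,1)$, the asymptotic bound~\eqref{eq:Rlim} holds with the term $H^2$ deleted.
\end{theorem}
\begin{proof}
For $\alpha<1/2$ the claimed bound is at least its value at $\alpha=1/2$, so we may assume $\alpha\ge1/2$.

Each coordinate of the input solves a scalar SDE with Lipschitz drift and $\frac12$-H\"older dispersion. By the Yamada--Watanabe theorems \cite[Proposition~5.2.13 and Corollary~5.3.23]{KS}, a solution of such an equation is a measurable function of its initial value and its Brownian motion. Add the whole path of $\bs^u$ to every $\mathcal F_t$. By independence, $\bs^x$ remains a Brownian motion and $x$ still solves~\eqref{eq:SDE}. For fixed $T$, the variable $u_T$ is now measurable at time $0$, so we may take $y_t\equiv x^\star(u_T)$. Its residual has norm at most $\ell\|u_T-u_t\|$, and Lemma~\ref{lem:main} at time $T$ gives
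\begin{equation}\label{eq:frozen}
R(T)\le\e^{-2c\alpha T}\,\E|x_0-x^\star(u_T)|^2+\frac{\sigma_x^2}{2c\alpha}
+\frac{\ell^2}{2c(1-\alpha)}\int_0^T\e^{-2c\alpha r}\,\E\|u_T-u_{T-r}\|^2\,dr .
\end{equation}

We bound the increments in the original filtration. Variation of constants in~\eqref{eq:input} gives
\[
u_T-u_{T-r}=\Bigl[-(1-\e^{-cr})\xi_{T-r}+\int_{T-r}^T\bigl(1-\kappa\e^{-c(T-\tau)}\bigr)\dot\theta(\tau)\,d\tau\Bigr]+\int_{T-r}^T\e^{-c(T-\tau)}\Gamma(u_\tau)\,d\bs^u_\tau .
\]
The stochastic integral is orthogonal to the bracket in $L^2$ and has mean square at most $\nu^2r$. Since $M$ and $\dot\theta$ are bounded, $\E\|u_T-u_{T-r}\|^2\le C(r+r^2)$ with $C$ independent of $T$ and $r$. In particular, by~\eqref{eq:K}, the first term in~\eqref{eq:frozen} tends to zero.

Put $V:=\bigl((2-\kappa)w^2+c\nu^2\bigr)^{1/2}$ and fix $r$. By~\eqref{eq:Mbar}, the limit superior as $T\to\infty$ of the $L^2$-norm of the bracket is at most
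\[
r\bigl(\nu\sqrt{c/2}+w\bigr)\quad\text{(OU)},\qquad\quad
\frac{1-\e^{-cr}}{c}\,V+\Bigl(r-\frac{1-\e^{-cr}}{c}\Bigr)w\quad\text{(JD)} .
\]
Both are at most $Vr$, so $\limsup_{T\to\infty}\E\|u_T-u_{T-r}\|^2\le V^2r^2+\nu^2r$. The reverse Fatou lemma in~\eqref{eq:frozen} now gives
\[
\limsup_{T\to\infty}R(T)\le\frac{\sigma_x^2}{2c\alpha}+\frac{K^2}{2c^2\alpha(1-\alpha)}\Bigl(\frac{(2-\kappa)w^2}{4\alpha^2}+\Bigl(\frac1{4\alpha^2}+\frac1{4\alpha}\Bigr)c\nu^2\Bigr).
\]
On $[1/2,1]$ we have $\frac1{4\alpha^2}\le1$. We also have $\frac1{4\alpha^2}+\frac1{4\alpha}\le2-\alpha$, because the left side is convex and the inequality holds at both endpoints. The claim follows.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have derived the mean-square theorems of~\cite{KBDB}, with two coefficients corrected, from one inequality applied to three targets: a second trajectory, the deterministic equilibrium curve and the random equilibrium curve. A fourth target, the equilibrium frozen at the final time, shows that the Hessian term is unnecessary in the asymptotic bounds for OU and JD inputs. That term cannot in general be deleted from the finite-time bound~\eqref{eq:R}, as Appendix~\ref{app:OU} shows.

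\appendix
\section{Counterexamples to Two Finite-Time Coefficients}
In both examples, $n=m=1$, $P=c=\ell=1$ and $\Sigma=0$. The examples show that the two original coefficients are too small. We do not claim that our replacements are optimal.

\subsection{Jacobi Input, Deterministic Curve}\label{app:JD}
The JD input itself lags behind $\theta$, and this adds to the lag of the state. Let $F(x,u)=u-x$, $a=4$ and $\sigma_u=1/20$, so that $\nu^2=1/100$. Let $\theta$ take values in $[1/2,7/2]$, with $\theta(t)=1+t$ on $[0,2]$. The Feller condition $\sigma_u^2a/2\le\theta\le(1-\sigma_u^2/2)a$ of~\cite{KBDB} holds. Start from $x_0=u_0=1$. On $[0,2]$, the means $\zeta=\E\xi_t$ and $\eta=\E x_t-\theta(t)$ satisfy
\[
\dot\zeta=-\zeta-1,\qquad\dot\eta=-\eta+\zeta-1,\qquad\zeta(0)=\eta(0)=0 .
\]
Hence $\eta(t)=(2+t)\e^{-t}-2$ and $D(2)\ge(2-4\e^{-2})^2>2.12$. With $1+\kappa$ replaced by $1$ and $\alpha=1/50$, the right side of~\eqref{eq:D2} at $t=2$ is at most $2(1/100+50/49)<2.07$. So the finite-time bound of \cite[Theorem~11]{KBDB} fails as stated.

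\subsection{Ornstein--Uhlenbeck Input, Stochastic Curve}\label{app:OU}
Let $F(x,u)=g(u)-x$, where $g$ is smooth and compactly supported, with
\[
|g'|\le1,\qquad|g''|\le1,\qquad g'(0)=0.9,\qquad g''(0)=1 .
\]
Take $\sigma_\xi=2$, $\theta(t)=2+\sin t$, $\xi_0=-2$, $x_0=g(0)-4.7$ and $\alpha=1/2$. Then $x^\star=g$, $H=2$ and $u_0=0$. The initial drift of $g(u_t)$ is $p_0=2+0.9\cdot3=4.7$, and the initial error is $z_0=-4.7$. By It\^o's formula,
\[
R'(0)=2z_0(-z_0-p_0)+\sigma_\xi^2g'(0)^2=3.24 .
\]
The right side of~\eqref{eq:R} equals $R(0)$ at $t=0$, and its initial slope is
\[
-4.7^2+4+2\bigl(2+2M(0)+H^2\bigr)=9.91,\qquad\text{since }M(0)=H^2=4 .
\]
Halving the $M(0)$ term, as in the statement of \cite[Theorem~10]{KBDB}, lowers this slope to $1.91$. Deleting $H^2$ instead has the same effect. Since $1.91<3.24$, either modified bound fails for small $t>0$.

\end{document}
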